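# Sending a Bit over a Discrete Poisson Channel with Memory: A Proof by Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A code for one bit consists of two codewords, and it is judged by its maximum-likelihood (ML) error probability. For a discrete Poisson channel with memory, Ahmadypour and Gohari proved that two separated bursts form an optimal code under a total-power constraint, provided that the blocklength exceeds the memory length. We prove this theorem with one explicit construction. By randomly moving, discarding and adding particles, a receiver can turn the output of the two-burst code into an exact sample of the output of any admissible code. The only fact needed about the Poisson distribution is thinning, which follows from a generating-function identity. The same tool gives short proofs of their two results for sufficiently large peak power: one under a peak-power constraint alone, and one for memoryless channels under peak-power and total-power constraints in a fixed ratio.

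## I. Introduction

In molecular and optical communication, the receiver counts particles, and the counts are commonly modeled as Poisson random variables. A particle may arrive several time slots after its release, which gives the channel memory [2]. We consider the transmission of one bit in a fixed number of slots and ask which pair of codewords has the least error probability. Such exact questions have also been studied for binary memoryless channels [3].

The authors in [1] posed this problem for a Poisson channel with memory of order $K$ and blocklength $N$. Their main theorem concerns a total-power constraint and $N\ge K+1$. It says that an optimal transmitter spends its whole budget at time $0$ for one message and at time $K$ for the other. Their proof, the only earlier one we know, relaxes the feasible set using weak majorization. It then deforms an arbitrary code into the claimed optimum in three phases. This requires two coupling lemmas for the ML threshold rule, a reduction of weak majorization to majorization, and the decomposition of majorization into pairwise transfers.

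We compare the two codes directly. The receiver of the two-burst code simulates the output of the competing code and runs the competitor's decoder on it. The simulation is written down from the competing codewords in closed form. No majorization, intermediate code or analysis of the decision rule is needed.

The ingredients have precedents. Comparison by simulation is Blackwell's ordering of experiments [4]. Thinning and adding noise is the usual way to degrade a Poisson channel (see, e.g., [5]), and the authors in [2] order the capacities of channels whose impulse responses differ by a convolution. The author in [6, Theorem 7] finds an optimal code for a different Poisson model by giving a modified code a suboptimal decoder. From [1] we keep two ideas: viewing a convolution as a mixture of shifts, and separating the slots according to which codeword gives the larger mean. Thinning also appears there, inside a coupling argument. Finally, our matrices are doubly substochastic, the classical counterpart of weak majorization [7, Ch. 2], although we use no result from that theory.

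We give new proofs of the following results of [1]:

1. Under a total-power constraint with $N\ge K+1$, the two-burst code is optimal. This is [1, Theorem 1] in full, and it is our main subject.
2. Under a peak-power constraint alone, on/off keying is optimal once the peak power is large enough.
3. For a memoryless channel with total power $\beta$ times the peak power and $N\ge\lceil\beta\rceil$, an explicit code is optimal once the peak power is large enough.

For items 2 and 3, [1] also prints explicit conditions on the peak power. These are not sufficient as printed, and we supply a different one. We do not treat the partial result of [1] for $N=K=2$.

Section II fixes the model, Section III states the theorems, and Section IV proves them. The proof of the main theorem occupies Sections IV-A and IV-B. The Appendix discusses the explicit conditions of [1].

## II. Problem Formulation

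**Channel Model:** The channel is specified by a dark noise $d\ge0$ and nonnegative coefficients $\boldsymbol\pi=[\pi_0,\dots,\pi_{K-1}]$. We assume that the coefficients are not all zero, since otherwise all codes perform alike. An input is a nonnegative sequence $\boldsymbol x=[x_0,\dots,x_{N-1}]$, extended by zero to all other integer indices. With $L=N+K-1$, the output consists of independent counts
$$
Y_i\sim\mathsf{Poisson}\Big(d+\sum_{j=0}^{K-1}\pi_jx_{i-j}\Big),\qquad 0\le i<L .
$$
We call $Y_i$ the number of particles in slot $i$, and write $W(\boldsymbol y|\boldsymbol x)$ for the output distribution.

**Transmitter Model:** A code is a pair $C=(\boldsymbol x_1,\boldsymbol x_2)$. To convey a uniform bit $B\in\{1,2\}$, the transmitter sends $\boldsymbol x_B$. The power of a codeword is $|\boldsymbol x|=\sum_t x_t$. The total-power constraint $P$ requires $|\boldsymbol x_1|,|\boldsymbol x_2|\le P$, and the peak-power constraint $A$ requires every entry to be at most $A$. As in [1], we write
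$$
\lambda_i=\sum_{j=0}^{K-1}\pi_jx_{1,i-j},\qquad \mu_i=\sum_{j=0}^{K-1}\pi_jx_{2,i-j}.
$$
Thus $Y_i$ has mean $d+\lambda_i$ when $B=1$ and mean $d+\mu_i$ when $B=2$.

**Receiver Model:** The ML decoder has error probability
$$
\mathbb P_{\mathrm e}(C)=\frac12\sum_{\boldsymbol y}\min\{W(\boldsymbol y|\boldsymbol x_1),\,W(\boldsymbol y|\boldsymbol x_2)\}.\tag{1}
$$
No decoder, randomized or not, does better. A code is *optimal* if it minimizes (1) under the given constraints.

We say that $C'$ *simulates* $C$ if some random map, not depending on $B$, turns the output of $C'$ into a vector distributed as the output of $C$, for each value of $B$. Applying this map and then the ML decoder of $C$ is one way to decode $C'$. Hence
$$
C'\text{ simulates }C\quad\Longrightarrow\quad\mathbb P_{\mathrm e}(C')\le\mathbb P_{\mathrm e}(C).\tag{2}
$$

## III. Main Results

### A. Codes under a total-power constraint

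**Theorem 1.** *Let $N\ge K+1$, and let*
$$
C^\star=\Bigg(\overbrace{\begin{matrix}P&0&\cdots&0\\0&0&\cdots&0\end{matrix}}^{K}\quad\overbrace{\begin{matrix}0&0&\cdots&0\\P&0&\cdots&0\end{matrix}}^{N-K}\Bigg),
$$
*where the rows are the two codewords. Then $C^\star$ simulates every code of blocklength $N$ that meets the total-power constraint $P$. In particular, $C^\star$ is optimal under this constraint.*

The last assertion is [1, Theorem 1]. See Section IV-B for the proof.

**Remark 2.** The simulation is exact for each message separately. Any pair of conditional error probabilities attainable with a competing code in Theorem 1 is therefore attainable with $C^\star$. So $C^\star$ remains optimal for unequal priors or error costs, when each code is decoded optimally for that criterion.

### B. Codes under a peak-power constraint

**Theorem 3** (cf. [1, Theorem 6])**.** *For each $N$, $\boldsymbol\pi$ and $d$ there is an $A^*$ such that, for all $A\ge A^*$, the on/off code $([A,\dots,A],\boldsymbol 0)$ is optimal under the peak-power constraint $A$.*

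See Section IV-C for the proof.

### C. Codes under both constraints

Given $\beta>0$, let $n=\lceil\beta\rceil$. Put $\kappa_i=A\min\{1,\beta-i\}$ for $0\le i<n$ and $\kappa_i=0$ for all other integers $i$, and put $\eta_i=\kappa_{i-n}$. Let $\boldsymbol\kappa$ and $\boldsymbol\eta$ consist of the entries with indices $0,\dots,N-1$.

**Theorem 4** (cf. [1, Theorem 7])**.** *Let $K=1$, $\pi_0=1$ and $N\ge\lceil\beta\rceil$. There is an $A^*$, depending only on $\beta$, $N$ and $d$, such that for all $A\ge A^*$ the code $(\boldsymbol\kappa,\boldsymbol\eta)$ is optimal under the peak-power constraint $A$ and the total-power constraint $\beta A$.*

See Section IV-D for the proof.

## IV. Proofs

### A. Thinning

The following fact is classical [8].

**Lemma 5.** *Let $Y_j\sim\mathsf{Poisson}(m_j)$ be finitely many independent counts. Let $(R_{j,i})$ be a finite nonnegative matrix with row sums at most $1$, and let $c_i\ge0$. Independently, move each particle of slot $j$ to a new slot $i$ with probability $R_{j,i}$, discarding it with the remaining probability. Then add an independent $\mathsf{Poisson}(c_i)$ number of particles to each new slot $i$. The resulting counts $Z_i$ are independent, and*
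$$
Z_i\sim\mathsf{Poisson}\Big(c_i+\sum_jm_jR_{j,i}\Big).
$$

*Proof.* A $\mathsf{Poisson}(m)$ variable has generating function $e^{m(z-1)}$. For $z_i\in[0,1]$, conditioning on the $Y_j$ gives
$$
\begin{aligned}
\mathbb E\prod_iz_i^{Z_i}
&=\prod_ie^{c_i(z_i-1)}\;\prod_j\mathbb E\Big[\Big(1+\sum_iR_{j,i}(z_i-1)\Big)^{Y_j}\Big]\\
&=\prod_i\exp\Big[\Big(c_i+\sum_jm_jR_{j,i}\Big)(z_i-1)\Big].\qquad\square
\end{aligned}
$$

### B. Proof of Theorem 1

The first burst is received in slots $0,\dots,K-1$ and the second in slots $K,\dots,2K-1$. By randomly shifting the particles of a window, the receiver can spread a burst into the shape of any codeword. Dark noise moves along with the signal, so a slot fed by both windows could receive too much of it. We therefore feed each slot from at most one window, taking only the excess of one mean over the other. The part common to both messages is generated by the receiver.

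We may assume $P>0$. Let $C=(\boldsymbol x_1,\boldsymbol x_2)$ satisfy $|\boldsymbol x_1|,|\boldsymbol x_2|\le P$. For $0\le i<L$, set
$$
\nu_i=\min\{\lambda_i,\mu_i\},\qquad p_i=\frac{\lambda_i-\nu_i}{\lambda_i},\qquad q_i=\frac{\mu_i-\nu_i}{\mu_i},
$$
with $0/0=0$. Both $p_i$ and $q_i$ lie in $[0,1]$ and at least one is zero, so $p_i+q_i\le1$. For $0\le j<K$, define
$$
R_{j,i}=p_i\,\frac{x_{1,i-j}}{P},\qquad R_{K+j,i}=q_i\,\frac{x_{2,i-j}}{P}.\tag{3}
$$
By the power constraint, every row of $R$ sums to at most $1$, and column $i$ has sum $r_i\le p_i+q_i\le1$. We may therefore apply Lemma 5 to the first $2K$ outputs of $C^\star$, with
$$
c_i=\nu_i+d(1-r_i)\ge0 .
$$
Neither $R$ nor the $c_i$ depend on $B$. Given $B$, the resulting counts $Z_i$ are independent Poisson variables, with means
$$
\begin{aligned}
B=1:&\quad c_i+dr_i+\sum_{j=0}^{K-1}P\pi_jR_{j,i}=d+\nu_i+p_i\lambda_i=d+\lambda_i,\\
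B=2:&\quad c_i+dr_i+\sum_{j=0}^{K-1}P\pi_jR_{K+j,i}=d+\nu_i+q_i\mu_i=d+\mu_i .
\end{aligned}
$$
This is the output distribution of $C$. Thus $C^\star$ simulates $C$, and (2) gives $\mathbb P_{\mathrm e}(C^\star)\le\mathbb P_{\mathrm e}(C)$. $\square$

### C. Proof of Theorem 3

The two high-power theorems share a reduction and an estimate.

For the reduction, let $\boldsymbol w$ be the entrywise minimum of $\boldsymbol x_1$ and $\boldsymbol x_2$. The code $(\boldsymbol x_1-\boldsymbol w,\boldsymbol x_2-\boldsymbol w)$ meets the same power constraints as $(\boldsymbol x_1,\boldsymbol x_2)$. It also simulates that code, by Lemma 5 with $R$ the identity and $c_i=\sum_j\pi_jw_{i-j}$. Hence *it suffices to consider competitors whose codewords have disjoint supports.*

**Lemma 6.** *Fix $N$, $\boldsymbol\pi$, $d$ and $0\le\alpha<\gamma$. For all sufficiently large $A$, we have $\mathbb P_{\mathrm e}(\boldsymbol x,\boldsymbol 0)\le\mathbb P_{\mathrm e}(\boldsymbol x_1,\boldsymbol x_2)$ whenever $|\boldsymbol x|=\gamma A$ and $|\boldsymbol x_1|,|\boldsymbol x_2|\le\alpha A$.*

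*Proof.* Put $s=\sum_j\pi_j$, $D=Ld$ and $S=s\gamma A$, and fix $t\in(\alpha/\gamma,1)$. The term $\boldsymbol y=\boldsymbol 0$ in (1) gives
$$
2\,\mathbb P_{\mathrm e}(\boldsymbol x_1,\boldsymbol x_2)\ge e^{-D-s\alpha A}.
$$
Decode $(\boldsymbol x,\boldsymbol 0)$ from the total count, which is Poisson with mean $D+S$ or $D$. The Chernoff bound $\min\{u,v\}\le u^tv^{1-t}$ gives
$$
2\,\mathbb P_{\mathrm e}(\boldsymbol x,\boldsymbol 0)\le e^{-D-tS}\sum_{k\ge0}\frac{\big((D+S)^tD^{1-t}\big)^k}{k!}=e^{-D-tS+(D+S)^tD^{1-t}} .
$$
So it is enough that
$$
(t\gamma-\alpha)sA\ \ge\ D^{1-t}(D+s\gamma A)^t .\tag{4}
$$
This holds for all large $A$, because $t\gamma>\alpha$ and $t<1$. $\square$

Now take a competitor with disjoint supports and entries at most $A$. If neither codeword is zero, then each has a zero entry, and so has power at most $(N-1)A$. Lemma 6 with $\alpha=N-1$ and $\gamma=N$ settles this case.

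Otherwise, after exchanging the messages if necessary, $\boldsymbol x_2=\boldsymbol 0$. Let $d+\lambda_i^\star$ be the output means for the input $[A,\dots,A]$, so that $\lambda_i\le\lambda_i^\star$. Apply Lemma 5 with the diagonal matrix $R_{i,i}=\lambda_i/\lambda_i^\star$ (again $0/0=0$) and $c_i=d(1-R_{i,i})$. It shows that the on/off code simulates the competitor. $\square$

### D. Proof of Theorem 4

Take a competitor with disjoint supports. Partition the slots into sets $I_1$ and $I_2$ such that $\boldsymbol x_b$ vanishes outside $I_b$. By symmetry, assume $|I_1|\ge|I_2|$.

*Case 1: $|I_1|\ge n$.* The admissible codewords supported in $I_b$ form a polytope. A vertex has at most one entry strictly between $0$ and $A$, and if it has one, its power is exactly $\beta A$. Its nonzero entries, in decreasing order, are therefore $\kappa_0,\dots,\kappa_{k_b-1}$ for some $0\le k_b\le\min\{n,|I_b|\}$. In particular $n+k_2\le N$.

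Let $(\boldsymbol v_1,\boldsymbol v_2)$ be a pair of such vertices. Match slots $0,\dots,k_1-1$ with the support of $\boldsymbol v_1$, and slots $n,\dots,n+k_2-1$ with the support of $\boldsymbol v_2$, each in decreasing order of entries. This gives a $0$–$1$ matrix $R$, with at most one $1$ in each row and column, such that $\boldsymbol v_1=\boldsymbol\kappa R$ and $\boldsymbol v_2=\boldsymbol\eta R$.

The competitor is a convex combination of pairs of vertices. Averaging their matrices gives a nonnegative $R$ with row and column sums at most $1$ such that $\boldsymbol x_1=\boldsymbol\kappa R$ and $\boldsymbol x_2=\boldsymbol\eta R$. By Lemma 5 with $c_i=d(1-\sum_jR_{j,i})$, the code $(\boldsymbol\kappa,\boldsymbol\eta)$ simulates the competitor.

*Case 2: $|I_1|<n$.* Both codewords have power at most $(n-1)A$, and $n-1<\beta$. For large $A$,
$$
\mathbb P_{\mathrm e}(\boldsymbol\kappa,\boldsymbol\eta)\le\mathbb P_{\mathrm e}(\boldsymbol\kappa,\boldsymbol 0)\le\mathbb P_{\mathrm e}(\boldsymbol x_1,\boldsymbol x_2).
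$$
The first inequality is Case 1 with $I_2$ empty. The second is Lemma 6 with $\alpha=n-1$ and $\gamma=\beta$. $\square$

## V. Conclusion

Under a total-power constraint with $N\ge K+1$, two bursts are optimal because their output can be converted into the output of any other admissible code. The conversion is given by the matrix (3), and checking it amounts to computing two means. The same method, with one Chernoff estimate, gives the two high-power theorems. When $N\le K$, there is in general no room for two disjoint reception windows, and our construction does not identify the optimal code under a total-power constraint.

## Appendix: The Explicit Peak-Power Conditions of [1]

Theorems 6 and 7 of the arXiv version of [1] add that inequalities (13) and (17) there, respectively, are sufficient for optimality. These inequalities inherit a slip from Lemma 16 of [1], where an exponent has numerator $n$ in place of $P$. The slip does not affect the existence of $A^*$, but the printed conditions admit a counterexample.

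Take $K=1$, $\pi_0=1$, $N=30$, $A=3$ and $d=e^{-90}$. For the theorem with both constraints, take $\beta=29.9$. Put $a=3$ for the first theorem and $a=2.99$ for the second, and let $\ell=\log(1+a/d)\in(91,92)$. The printed conditions require $\big(e(1+d/a)\ell\big)^{30/\ell}$ to be at most $e^3/2$ and $e^{2.7}/2$, respectively. This quantity is less than $(93e)^{1/3}<7$, so both conditions hold.

In both cases the proposed code has $\boldsymbol x_2=\boldsymbol 0$, and the entries of $\boldsymbol x_1$ lie in $[2.7,3]$. Every nonzero output has likelihood ratio at least $e^{-90}(1+2.7/d)>1$ and is decoded as $1$. Hence $2\,\mathbb P_{\mathrm e}\ge1-e^{-30d}>29d$.

Now use the admissible codewords $[3,\dots,3,0]$ and $[0,\dots,0,3]$. Decide $1$ exactly when the last slot is empty and some other slot is not. Then
$$
2\,\mathbb P_{\mathrm e}\le e^{-87}+d+29de^{-3}<23d,
$$
so the proposed codes are not optimal for these parameters. A valid sufficient condition is (4), for any $t\in(\alpha/\gamma,1)$, with $\alpha$ and $\gamma$ as in Sections IV-C and IV-D.

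## References

[1] N. Ahmadypour and A. Gohari, "Transmission of a bit over a discrete Poisson channel with memory," arXiv:2011.05931, 2020.

[2] H. Arjmandi, G. Aminian, A. Gohari, M. Nasiri-Kenari, and U. Mitra, "Capacity of diffusion based molecular communication networks over LTI-Poisson channels," arXiv:1410.3988, 2014.

[3] P.-N. Chen, H.-Y. Lin, and S. M. Moser, "Optimal ultrasmall block-codes for binary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[4] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, no. 2, pp. 265–272, 1953.

[5] A. Laourine and A. B. Wagner, "The degraded Poisson wiretap channel," arXiv:1004.0269, 2010.

[6] C. T. Li, "One-cold Poisson channel: A simple continuous-time channel with zero dispersion," arXiv:2601.09894, 2026.

[7] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

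[8] J. F. C. Kingman, *Poisson Processes*. Oxford University Press, 1993.
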